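# Full trigger precision for parallel A/B experiments at the cost of group testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Trigger analysis makes an A/B experiment more precise by dropping observations on which treatment and control produce the same output. It costs one counterfactual model evaluation per observation and per experiment, so K parallel experiments require K evaluations. We show that an expected O(1 + s log(2K/s)) evaluations suffice, where s is the average number of experiments that trigger on an observation. We assume independent 50/50 assignments, a replayable system, and responses that depend on the assignment only through the displayed output. The experiments may interact arbitrarily.

All K estimates are exactly unbiased. With O(1/ε) repetitions, each experiment with trigger rate at most 1/2 has at most 1 + ε times its full-knowledge variance. In product-randomized experiments with bounded responses, the same cost per visit gives the worst-case full-knowledge variance up to a universal constant. For bounded responses, large samples, and evaluations that report whether the output changed, we also determine the minimax error at every budget up to universal constants. This shows that the cost is optimal. Recovering the trigger statuses themselves can require order K evaluations even when s = 1.

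## 1 Introduction

Most changes tested online alter the output for few observations, and the remaining observations add only noise. Removing them requires computing what the other arm would have displayed. Das, Lee and Sinha [1] put the cost of doing so on their platform at tens of millions of dollars, and they reduce it by checking a sample of observations.

The cost has a second factor. Their data cover 92 treatments, some run in parallel, and they name parallel experiments as a reason why traffic is scarce. An observation that belongs to K experiments needs K checks, although few of those experiments change its output. Sampling observations leaves this factor untouched.

It is natural to pool the checks by switching many experiments at once. But changes to one system can mask or undo each other, so ordinary pooling is biased. In fact, no method can find the triggers cheaply in general.

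We show that finding them is unnecessary. It is enough to find triggers at *other assignments that would have displayed the same output*, provided they are found at exactly the right rate. The contributions are as follows.

**1)** We give an unbiased method that attains full-knowledge precision for all K experiments at the cost of group testing (Theorem 5.1). It needs no model of how the experiments interact and no knowledge of their trigger rates.

**2)** For bounded responses, we extend it to product randomization (Theorem 5.2) and to all pairwise interactions (Theorem 5.3).

**3)** For bounded responses and large samples, we prove that the method, combined with sampling of observations, is minimax optimal up to constants at every budget of checks (Theorem 7.1). The comparison includes biased methods and methods that adapt to the responses.

## 2 Related Works

Trigger analysis and counterfactual logging are described in [2, 3]. Deng et al. [4] treat triggers that are observed in only one arm. The sampling method of [1] treats one experiment at a time, assumes a common effect per trigger, and has bias of order 1/m with m checks per product. Policy-overlap estimators [5, 6] use the action probabilities of the policies being compared. Wen [7] couples several policies to save reward observations, whereas we save model evaluations.

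Overlapping experiments are standard infrastructure [8]. Hosseini [9] analyzes them jointly from logged triggers, assuming that assignment in one experiment does not alter triggering in another. Here triggers must be paid for, and such dependence is allowed.

Pooled testing goes back to Dorfman [10]. Its uses in factor screening [11, 12] restrict interactions and the signs of effects to prevent cancellation.

The trigger rate of an experiment is the influence of a coordinate on a function of Boolean variables. Ron et al. [13] estimate the total influence of monotone functions from the endpoints of random walks, and show that general functions allow no similar saving. The closest technique to ours is that of Chakrabarty and Seshadhri [14], who test monotonicity by binary search along random walks of dyadic lengths. They need to find one violating edge. We need every boundary edge of an arbitrary set to be found at the same rate, with controlled variance, while the output is held fixed.

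We also use the Metropolis rule [15], the many-to-one calculation from branching processes, the square-function and maximal-function methods of Stein and Rota [16, 17], and the van Trees inequality [18]. Our reduction of an adaptive lower bound to a single unit is similar in spirit to that of Lee and Valiant [19].

## 3 System overview

Consider an image-ranking system with K changes under test, such as new features, model parameters and filters. An assignment specifies which changes are on. A **check** replays a logged input under an assignment of our choice and reports whether the result equals the displayed output. It reveals no new customer response.

**Customer-randomization.** Each customer has one assignment, one output and one response. The output may be a whole list of rankings. We treat this case first.

**Product-randomization.** All visits to a product share one assignment. Each visit has its own output and response, and a check replays one visit. Section 5.4 covers this case.

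To see why ordinary pooling fails, suppose that K = 2 and the output changes only when both treatments are on. Let the response always be 1, so both effects are zero. Switch both experiments together, and test them separately only if the output changes. Experiment 1 triggers at (1,1) and at (0,1), but this rule finds only the first. The trigger estimate of Section 5.2 then has mean 1/2 instead of 0.

| Symbol | Definition |
|---|---|
| $K,\ N$ | numbers of experiments and of units |
| $z,\ f(z),\ Y$ | assignment, displayed output and response |
| $r_k(z),\ p_k$ | trigger status and trigger rate of experiment $k$ |
| $s$ | expected number of experiments that trigger |
| $\rho_k$ | average treatment effect of experiment $k$ |
| $w_k$ | weight of a response in experiment $k$ |

## 4 Customer response model

Let $K\ge2$ and $Q=\{0,1\}^K$, with addition modulo 2 and unit vectors $e_k$. Write $\chi_k(z)=2z_k-1$.

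A unit is a pair $(f,y)$. The function $f$ maps assignments to outputs, and $y(o)$ is the response to output $o$. Both are arbitrary. The $N$ units are drawn independently from an unknown population, and each receives an independent uniform $z\in Q$. We observe $z$, $f(z)$ and $Y=y(f(z))$, and assume $E[Y^2]<\infty$.

The average treatment effect (ATE) of experiment $k$ is
$$\rho_k=E[Y\mid z_k=1]-E[Y\mid z_k=0]=2E[\chi_k(z)Y].$$
Define
$$r_k(z)=1\{f(z+e_k)\ne f(z)\},\qquad p_k=E[r_k(z)],\qquad s=\sum_kp_k .$$

A *cell* of $f$ is the set of all assignments that give one output. Let $\mu$ be the uniform measure on $Q$. For any $A\subseteq Q$, put
$$\partial_kA=\{x\in A:x+e_k\notin A\},\qquad \beta_k(A)=\mu(\partial_kA),\qquad \beta(A)=\sum_k\beta_k(A).$$
The sets $\partial_kA$, taken over the cells of $f$, partition $\{r_k=1\}$. Pairs $\{x,x+e_k\}$ inside $A$ have opposite signs $\chi_k$, so
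$$c_k(A):=E[\chi_k1_A]=E[\chi_k1_{\partial_kA}].\tag{1}$$
We also have $c_k(A^c)=-c_k(A)$ and $|c_k(A)|\le\beta_k(A)=\beta_k(A^c)\le1/2$.

## 5 Proposed evaluation methods

The next three methods have the form
$$\hat\rho_k=\frac2N\sum_{i=1}^Nw_{ik}Y_i,$$
with weights that do not use the responses. For a fixed unit, $Y$ is constant on each cell. The estimate is therefore unbiased if $E[w_k1_A(z)]=c_k(A)$ for every cell $A$ of every $f$.

### 5.1 Baseline evaluation: no checks

The weight $w_k=\chi_k(z)$ is unbiased, and gives variance $(4E[Y^2]-\rho_k^2)/N$.

### 5.2 Evaluation: full knowledge of triggers

With $K$ checks per unit we can use $w_k=\chi_k(z)r_k(z)$. By (1), the resulting estimate $\hat\rho_k^{\rm full}$ is unbiased, and
$$\operatorname{Var}(\hat\rho_k^{\rm full})=\frac{4E[r_kY^2]-\rho_k^2}{N}.\tag{2}$$
For $|Y|\le1$, this lowers the worst-case variance from $4/N$ to $4p_k/N$. No assumption of a common effect per trigger is needed.

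### 5.3 Evaluation: pooled checks

Define
$$B(s)=1+8s\log_2(16K/s),\qquad B(0)=1.$$
This function is increasing and concave on $[0,K]$.

**Theorem 5.1.** *Use the weights of Section 6, averaged over $M\ge1$ independent runs. For every population and every $k$:*

*a) The estimate $\hat\rho_k$ is unbiased.*

*b) $E[w_k^2Y^2]\le(1+5/M)\,E[r_kY^2]$. If $p_k\le1/2$, then*
$$\operatorname{Var}(\hat\rho_k)\le\Big(1+\frac{10}M\Big)\operatorname{Var}(\hat\rho_k^{\rm full}).$$

*c) Computing all $K$ weights takes at most $M\,B(s)$ checks per unit in expectation.*

The proof is in Appendix A.

When $s=1$, the cost falls from $K$ to $O(\log K)$. The same weights serve every metric, including metrics adjusted by pre-experiment covariates. Each estimate is a mean of i.i.d. terms, so the usual standard error applies.

### 5.4 Evaluation: product randomization

Now a unit is a product with $n$ visits $(f_v,y_v)$ that share one assignment. The number $n$ may vary between products, and the visits may be arbitrarily dependent. The response to visit $v$ is $Y_v=y_v(f_v(z))$, so there is no carryover between visits. Let $\rho_k$ be the ATE on the product's average response.

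The trigger intensity of [1] becomes $R_k(z)=\frac1n\sum_vr_{vk}(z)$. Put $s=\sum_kE[R_k]$.

We use either all visits or $m$ visits sampled with replacement, and replace $w_{ik}Y_i$ by the average of $w_{vk}Y_v$ over the visits used. With $K$ checks per visit, the largest variance over responses in $[-1,1]$ is, respectively,
$$V_k^{\rm all}=\frac4NE[R_k^2],\qquad V_k^{(m)}=\frac4N\Big(\frac{E[R_k]}m+\Big(1-\frac1m\Big)E[R_k^2]\Big).$$
Both values are attained when every response equals 1.

**Theorem 5.2.** *Suppose $|Y_v|\le1$. Compute the anchored weights of Section 6 independently for each visit used.*

*a) All $K$ estimates are unbiased, and the expected cost for a uniformly chosen visit of a product is at most $B(s)$.*

*b) The variance is at most $100\,V_k^{(m)}$ with $m$ sampled visits, and at most $185\,V_k^{\rm all}$ with all visits.*

The proof is in Appendix B. The new difficulty is that the shared assignment correlates the weights of different visits.

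### 5.5 Evaluation: interactions

Return to the model of Section 4. For $k\ne k'$, the interaction effect is $\rho_{kk'}=4E[\chi_k\chi_{k'}Y]$. Let $p_{kk'}=E[r_kr_{k'}]$ and $s_2=\sum_{k\ne k'}p_{kk'}$.

**Theorem 5.3.** *Suppose $|Y|\le1$. An expected $O((1+s+s_2)\log K)$ checks per unit give unbiased estimates of all $\rho_{kk'}$, with variances at most $320\,p_{kk'}/N$.*

The proof is in Appendix C.

## 6 Trigger weight estimation method

Let $L=\lceil\log_2K\rceil$, $\lambda=2^L/K\in[1,2)$ and $\ell_j=2^{L-j}$. A *word* is a sequence of independent letters, each uniform on $\{e_1,\dots,e_K\}$. Adding a word to a point means adding all its letters. The two routines below use only membership tests for a set $A$.

**Search$(A,x_0)$**, where $x_0\in A$. For each level $j=0,\dots,L$:

1. If $j\ge1$, draw a word $\xi_j$ of length $\ell_j$. If $x_{j-1}+\xi_j\in A$, *accept* it and set $x_j=x_{j-1}+\xi_j$. Otherwise *reject* it and set $x_j=x_{j-1}$.
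2. If $j=0$ or $\xi_j$ was rejected, *launch* $2^j$ fresh words of length $\ell_j$. For each such word $\omega$ with $x_j+\omega\notin A$, call Split$(x_j,\omega)$.

**Split$(x,\omega)$.**

1. If $\omega$ is a single letter $e_k$, output $x$ as a *$k$-report* and return.
2. Otherwise cut $\omega$ into halves $\omega'$ and $\omega''$.
3. If $x+\omega'\in A$, call Split$(x+\omega',\omega'')$.
4. If $x+\omega''\in A$, call Split$(x+\omega'',\omega')$.

Every call has $x\in A$ and $x+\omega\notin A$, so every $k$-report lies in $\partial_kA$. Define
$$W_k(A,x_0)=\frac1\lambda\sum_{k\text{-reports }x}\chi_k(x).$$

A branch of Split dies when adding a half-word leaves $A$. The walk $(x_j)$ is rejected in exactly the same circumstances. Its new launches therefore replace the lost branches in expectation, and one check decides whether to launch a whole level.

**The weights.** Let $A$ be the cell containing the actual assignment $z$, so that a membership test is a check. Draw $z'$ uniformly from $Q$ and check it. If $z'\in A$, set all weights to zero. Otherwise run two independent searches and set
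$$w_k=W_k(A,z)-W_k(A^c,z').\tag{3}$$
The first check keeps the cost near one when triggers are very rare.

**Anchored weights.** These are defined in the same way, except that the walk never moves: $x_j=x_0$ even when $\xi_j$ is accepted.

## 7 Comparison with all other evaluation methods

Fix $0<p\le1/2$. Consider all populations in Section 4 with $|Y|\le1$ and $p_k\le p$ for every $k$. A method sees all the logs and may choose checks adaptively across units. It has *budget $b$* if it uses at most $bN$ checks in expectation under every such population.

Let $\mathcal R(b)$ be the minimax value of $\frac1K\sum_kE(\hat\rho_k-\rho_k)^2$ at budget $b$. Put
$$b^*=1+Kp\log_2(1/p),\qquad \kappa=p+\min\{1,b/b^*\}.$$

**Theorem 7.1.** *For every $b\ge0$:*

*a) $\mathcal R(b)\le964\,p/(N\kappa)$, and an unbiased method achieves this bound.*

*b) If $N\ge(K+1/p)^2$, then $\mathcal R(b)\ge p/(115\,N\kappa)$.*

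The proof is in Appendix D.

Up to constants, precision thus grows linearly with the budget until $b^*$ and then stops growing. The threshold $b^*$ has the order of one plus the entropy of $K$ independent trigger statuses. When $Kp\le1$, the populations in the proof have binary outputs, so the lower bound also holds if a check returns the whole output.

Recovering the statuses is much more expensive.

**Proposition 7.2.** *There is a population with every $p_k=p$ on which any estimates $\hat r_k$ based on an expected $b$ checks satisfy*
$$\sum_kE(\hat r_k-r_k(z))^2\ge p(K-b)/2.$$

*Proof.* Take constant responses. Let the values $f(x)$ be independent Bernoulli$(\delta)$ variables, where $2\delta(1-\delta)=p$. If $z+e_k$ was not checked, then $r_k(z)$ has conditional variance $\delta(1-\delta)=p/2$ given the data. On average, at least $K-b$ neighbours of $z$ are unchecked. ∎

Guessing that nothing triggers has error $Kp$. So at $p=1/K$, improving on that guess by a factor of four takes $K/2$ checks, while full-knowledge precision takes $O(\log K)$.

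## 8 Conclusion

Up to a logarithm, the cost of trigger analysis is set by the number of experiments that change an output, rather than by the number that are running. This holds under arbitrary interactions and without bias.

The results are theoretical, and the constants have not been optimized. We have not treated unequal allocations, carryover between visits or interference between units. For $Kp>1$, the lower bound is proved only for checks that return one bit.

## Appendix A. Proof of Theorem 5.1

### A.1 Properties of the search

Write $E_A$ for $\mu(A)$ times the expectation when $x_0$ is uniform on $A$.

**Lemma A.1.** *If $x_0$ is uniform on $A$, then each $x_j$ is uniform on $A$ and independent of $(\xi_1,\dots,\xi_L)$.*

*Proof.* For a fixed word $\xi$, a step exchanges $x$ and $x+\xi$ when both lie in $A$, and fixes every other point of $A$. It is therefore a bijection of $A$. ∎

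Let $\tau_i$ be the last rejected level among $1,\dots,i$, or $0$ if there is none. Consider a call Split$(x,\omega)$ with $\omega$ of length $\ell_i$ that descends from a launch at level $j\le i$. Let $\eta=(\eta_{j+1},\dots,\eta_i)$ be the half-words added on the way to it.

**Lemma A.2.** *For any fixed $x_0\in A$ and any function $F$, the sum over these calls satisfies*
$$E\sum F(x,\omega,\eta)=2^i\,E\big[F(x_i,\omega,(\xi_{j+1},\dots,\xi_i))\,1\{\tau_i=j,\ x_i+\omega\notin A\}\big].$$
*On the right, $\omega$ is an independent word of length $\ell_i$. The identity also holds conditionally on all draws made before level $j$.*

*Proof.* There are $2^j\cdot2^{i-j}=2^i$ potential calls. Fix one. Its launched word is cut into independent words $\eta_{j+1},\dots,\eta_i,\omega$ of lengths $\ell_{j+1},\dots,\ell_i,\ell_i$. The call occurs exactly when

- level $j$ launches,
- $x_j+\eta_{j+1}+\dots+\eta_h\in A$ for all $j<h\le i$, and
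- $x_j+\eta_{j+1}+\dots+\eta_i+\omega\notin A$.

Replace each $\eta_h$ by $\xi_h$. This preserves the law given the walk up to $x_j$ and all earlier launches. The first two conditions then say that $\tau_i=j$, and the point of the call becomes $x_i$. ∎

Take $i=L$ and sum over $j$. For every function $h$ and every starting point,
$$E\sum_{k\text{-reports }x}h(x)=\lambda\,E[h(x_L)1_{\partial_kA}(x_L)].\tag{4}$$

**Lemma A.3.** *Let $h:Q\to[0,1]$. Let $H_j$ be the sum of $h$ over the $k$-reports descending from level $j$, and let $H=\sum_jH_j$. Then*
$$\sum_jE_A[H_j^2]\le(1+2\lambda)E_A[H],\qquad E_A[H^2]\le(1+4\lambda)E_A[H].$$

*Proof.* Expand the squares over ordered pairs of reports, and bound one factor $h$ by 1. There are four kinds of pair.

*A report paired with itself.* These contribute at most $E_A[H]$.

*Different reports from one launched word.* A report has at most as many such partners as there are letters $e_k$ in its $\eta$. Let $Z$ count the letters $e_k$ in $\xi_1,\dots,\xi_L$, so $E[Z]\le\lambda$. By Lemma A.2, summed over $j$, the contribution is at most $\lambda E_A[h(x_L)1_{\partial_kA}(x_L)Z]$. By Lemma A.1 and (4), this is at most $\lambda E_A[H]$.

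*Different words at one level.* The number of letters $e_k$ in the other words of that level is independent of the first word's reports, and has mean at most $\lambda$. The contribution is at most $\lambda E_A[H]$. This proves the first inequality.

*Different levels.* Condition on all draws through level $j$. By Lemma A.2, the expected number of $k$-reports from later launches is at most $\lambda$. Hence $2\sum_{j<j'}E_A[H_jH_{j'}]\le2\lambda E_A[H]$. ∎

Combining (1), (4) and Lemmas A.1 and A.3 gives
$$E_A[W_k]=c_k(A),\qquad E_A[W_k^2]\le(4+1/\lambda)\beta_k(A)\le5\beta_k(A).\tag{5}$$

**Lemma A.4.** *Let $u_j=\min\{2^j\mu(A),\,2\beta(A)\}$. The number $C$ of membership tests satisfies*
$$E_A[C]\le(L+1)\mu(A)+3\sum_{j=0}^Lu_j.$$

*Proof.* Start at a uniform $x\in Q$ and add the letters of a word $\omega$ of length $\ell_j$ one at a time. Each step goes from $A$ to $A^c$ with probability $\beta(A)/K$. Since $2^j\ell_j/K<2$,
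$$2^jP(x\in A,\ x+\omega\notin A)\le u_j.$$

The walk and the launch at level 0 use $L+1$ tests. By Lemma A.1, the launch at level $j\ge1$ contributes at most $u_j$ to $E_A[C]$. By Lemma A.2, the number of Split calls with words of length $\ell_j$ has $E_A$-value at most $u_j$. Each call uses at most two tests. ∎

### A.2 Part a

Fix a unit and a cell $A$, and put $\alpha=\mu(A)$. By (3) and (5),
$$E[w_k1_A(z)]=(1-\alpha)c_k(A)-\alpha c_k(A^c)=c_k(A).$$

### A.3 Part b

For one run, the two searches are independent, so
$$E[w_k^21_A(z)]=(1-\alpha)E_A[W_k^2]+\alpha E_{A^c}[W_k^2]+2c_k(A)^2\le6\beta_k(A).\tag{6}$$

By (4), the mean of $W_k(A,z)$ given $z$ is
$$g(z)=E[\chi_k(x_L)1_{\partial_kA}(x_L)\mid x_0=z].$$
Jensen's inequality and Lemma A.1 give $E[g^21_A]\le\beta_k(A)$. On $A$,
$$E[w_k\mid z]=(1-\alpha)g(z)+\alpha\cdot\frac{c_k(A)}\alpha .$$
This is a convex combination of $g$ and its average over $A$. Hence $E[E[w_k\mid z]^21_A]\le\beta_k(A)$.

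For the average of $M$ runs, it follows that
$$E[w_k^21_A]\le\Big(1-\frac1M\Big)\beta_k(A)+\frac6M\beta_k(A)=\Big(1+\frac5M\Big)\beta_k(A).$$
Multiply by the value of $Y^2$ on $A$, sum over cells and average over units. This proves the first claim.

By Cauchy–Schwarz, $\rho_k^2\le4p_kE[r_kY^2]$. If $p_k\le1/2$, the variance (2) is therefore at least $2E[r_kY^2]/N$. Our variance exceeds it by at most $20E[r_kY^2]/(MN)$, which proves the second claim.

### A.4 Part c

Fix a unit and let $s_f=\sum_A\beta(A)$, the sum being over its cells. Move from $z$ to $z'$ one coordinate at a time. Each coordinate changes with probability $1/2$, so $\alpha(1-\alpha)\le\beta(A)/2$. Also $\sum_A\alpha(1-\alpha)\le1$.

Apply Lemma A.4 to $A$ and to $A^c$. The expected cost of one run is at most
$$1+\sum_A\sum_{j=0}^L\Big(2\alpha(1-\alpha)+6\min\{2^j\alpha(1-\alpha),\beta(A)\}\Big)\le1+8\sum_{j=0}^L\min\{2^j,s_f\}.$$

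If $s_f=0$, this equals 1. Otherwise the terms with $2^j\le s_f$ sum to at most $2s_f$, and there are at most $2+\log_2(K/s_f)$ other terms. The cost is thus at most $B(s_f)$. Concavity of $B$ completes the proof. ∎

## Appendix B. Proof of Theorem 5.2

### B.1 Part a

Take $x_0$ uniform on $A$. By Lemma A.1, the launch at any one level, including its starting point and its descendants, has the same law in the anchored and moving searches. The mean in (5), the first inequality of Lemma A.3, and Lemma A.4 are sums over single levels. They therefore hold for the anchored search. Sections A.2 and A.4 now give part a.

### B.2 A bound for sums over visits

Fix $k$. Let $H$ count the $k$-reports of the anchored search in $A$. Put $\nu_A(z)=E[H\mid x_0=z]/\lambda$ for $z\in A$, and $\nu_A(z)=0$ elsewhere. All norms are $L^2$ norms.

**Lemma B.1.** *For any sets $A$ and coefficients $a_A\ge0$,*
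$$\Big\|\sum_Aa_A\nu_A\Big\|\le9\,\Big\|\sum_Aa_A1_{\partial_kA}\Big\|.$$

*Proof.* Fix $\psi\ge0$ on $Q$. Let $X_L$ be uniform on $Q$ and independent of the words $\xi_j$. Put $X_j=X_L+\xi_{j+1}+\dots+\xi_L$.

*Step 1: reversing the search.* For $1\le j<L$, define the event
$$\mathcal E_j=\{X_h\in A\text{ for all }h>j,\ \ X_{j-1}\notin A\}.$$
If $\mathcal E_j$ and $\mathcal E_{j'}$ both occur, then $|j-j'|\le1$. So at most two of these events occur.

In the anchored search, $\psi(x_0)$ is the value of $\psi$ at every launch point. Pass to the moving search one level at a time and apply Lemma A.2. This gives
$$E[\psi\nu_A]=\sum_{j=0}^LE_A\big[1_{\partial_kA}(x_L)\,\psi(x_L+\xi_{j+1}+\dots+\xi_L)\,1\{\tau_L=j\}\big].$$
For $1\le j<L$, the event $\tau_L=j$ implies $\mathcal E_j$ with $x_L$ in place of $X_L$. By Lemma A.1,
$$E[\psi\nu_A]\le E\Big[1_{\partial_kA}(X_L)\Big(\psi(X_0)+\psi(X_L)+\sum_{j=1}^{L-1}1_{\mathcal E_j}\psi(X_j)\Big)\Big].\tag{7}$$

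*Step 2: averaging.* Fix $1\le j<L$ and write $\ell=\ell_{j+1}$. For any subset of $\{1,\dots,\ell\}$, exchange the letters of $\xi_j$ and $\xi_{j+1}$ in those positions. This preserves the joint law and changes no $X_h$ except $X_j$. In particular it preserves $\mathcal E_j$. In (7) we may therefore replace $\psi(X_j)$ by its average $\Psi_j$ over all $2^\ell$ exchanges.

Let $T$ be the Markov operator that adds one random letter, and put $T_j=(T^{2\ell-1}\psi)(X_L)$. Since at most two events $\mathcal E_j$ occur,
$$E[\psi\nu_A]\le E[1_{\partial_kA}(X_L)\,G],\tag{8}$$
where
$$G=\psi(X_0)+\psi(X_L)+2\max_jT_j+\Big(2\sum_j(\Psi_j-T_j)^2\Big)^{1/2}.$$
The variable $G$ does not depend on $A$.

*Step 3: the maximum.* Rota's inequality [17] states that $\|\sup_{n\ge0}|T^{2n}\phi|\|\le2\|\phi\|$ for a reversible Markov operator $T$. Taking $\phi=T\psi$ gives $\|\max_jT_j\|\le2\|\psi\|$.

*Step 4: the sum of squares.* Both $\Psi_j$ and $T_j$ are linear in $\psi$. Consider a character $\phi(x)=(-1)^{\sum_{i\in S}x_i}$ in place of $\psi$. Put $u=(1-2|S|/K)^2$ and $a=(1+u)/2$. Then $\Psi_j=\phi(X_L)Z_j$, where
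$$Z_j=\phi(\xi_{j+2}+\dots+\xi_L)\prod_{i=1}^{\ell}\frac{\phi(\xi_{j,i})+\phi(\xi_{j+1,i})}2$$
and $\xi_{j,i}$ is the $i$th letter of $\xi_j$. Also $T_j=\phi(X_L)E[Z_j]$, and
$$\operatorname{Var}(Z_j)=a^\ell-u^{2\ell-1}\le a^\ell-u^{2\ell}.$$

As $j$ varies, $\ell$ runs over distinct powers of 2. If $u<0.1$, these variances sum to at most $a/(1-a)<3$. If $u\ge0.1$, then $a^4\le u$, by convexity and the values at $u=0.1$ and $u=1$. The sum is then at most $\sum_\ell(a^\ell-a^{8\ell})\le3$, by telescoping.

Distinct characters of $X_L$ are orthogonal, and $X_L$ is independent of the words. Hence $\sum_jE(\Psi_j-T_j)^2\le3\|\psi\|^2$ for every $\psi$.

*Step 5: duality.* We have shown that $\|G\|\le(6+\sqrt6)\|\psi\|\le9\|\psi\|$. Take $\psi=\sum_Aa_A\nu_A$, sum (8) with coefficients $a_A$, and apply Cauchy–Schwarz. ∎

### B.3 Part b

Given the starting point, the levels of the anchored search are independent. Lemma B.1 for a single set and the first inequality of Lemma A.3 give
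$$E_A[W_k^2]\le\|\nu_A\|^2+\lambda^{-2}\sum_jE_A[H_j^2]\le84\beta_k(A).$$
The calculation in (6) then gives $E[w_k^21_A]\le85\beta_k(A)$.

Fix a product. Summing over cells shows that $E[w_{vk}^2]\le85E[r_{vk}]$. If $A$ is the cell of $f_v$ containing $z$, then (3) gives
$$|E[w_{vk}\mid z]|\le\nu_A(z)+\beta_k(A)\le\nu_A(z)+E[r_{vk}].$$
Apply Lemma B.1 to all cells of all visits, each with coefficient $1/n$:
$$\Big\|\frac1n\sum_v|E[w_{vk}\mid z]|\Big\|\le9\|R_k\|+E[R_k]\le10\|R_k\|.$$

Given $z$, the $m$ sampled terms $w_{vk}Y_v$ are i.i.d. Their average therefore has second moment at most
$$\frac{85}mE[R_k]+100\Big(1-\frac1m\Big)E[R_k^2].$$

With all visits, the terms are again independent given $z$. The bound becomes $85E[R_k]/n+100E[R_k^2]$. This is at most $185E[R_k^2]$, because $R_k$ is either 0 or at least $1/n$. Average over products and multiply by $4/N$. ∎

## Appendix C. Proof of Theorem 5.3

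Run Search$(A,z)$ on the observed cell $A$. From each $k$-report $x$, run an independent Search$(D,x)$ with $D=\partial_kA$. A membership test for $D$ takes at most two checks. Let $w_{kk'}$ be $\lambda^{-2}$ times the sum of $\chi_k\chi_{k'}$ over the $k'$-reports of these second searches. The estimate is $\frac4N\sum_iw_{ikk'}Y_i$.

*Mean.* Use (4) and Lemma A.1 at both stages, and then cancel pairs twice as in (1):
$$E_A[w_{kk'}]=E[\chi_k\chi_{k'}1_{\partial_{k'}D}]=E[\chi_k\chi_{k'}1_D]=E[\chi_k\chi_{k'}1_A].$$
The estimate is therefore unbiased.

*Boundary size.* Let $x\in\partial_{k'}D$. If $x+e_{k'}\notin A$, both experiments trigger at $x$. Otherwise $x+e_k+e_{k'}\in A$, and both trigger at $x+e_k$. After averaging over units, $\sum_A\beta_{k'}(\partial_kA)$ is thus at most $2p_{kk'}$.

*Variance.* Let $H'_x$ count the $k'$-reports of the second search from $x$, and let $g(x)=E[H'_x]$. By (4), $g\le\lambda$. Condition on the first search and use (4) and Lemma A.3, the latter also with $h=g/\lambda$:
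$$E_A\Big[\Big(\sum_xH'_x\Big)^2\Big]\le E_A\sum_xE[(H'_x)^2]+E_A\Big[\Big(\sum_xg(x)\Big)^2\Big]\le(1+4\lambda)(\lambda^2+\lambda^3)\,\beta_{k'}(D).$$
Dividing by $\lambda^4$ gives $E_A[w_{kk'}^2]\le10\beta_{k'}(D)$. The variance is at most $16\cdot20\,p_{kk'}/N$.

*Cost.* By Lemma A.4, the first search costs at most $(L+1)(1+6s)$. By (4) and Lemma A.4, the second searches in $D$ contribute at most $2\lambda(L+1)(\mu(D)+6\beta(D))$. Since $\beta_k(D)=\mu(D)$, their total over cells and experiments is at most $4(L+1)(7s+12s_2)$. ∎

## Appendix D. Proof of Theorem 7.1

### D.1 Part a

The baseline has risk at most $4/N$. For $b>0$, select each unit independently with probability $\gamma=\min\{1,b/(40b^*)\}$. Give the selected units the weights (3) divided by $\gamma$, and give the others weight zero.

Since $B(s)\le B(Kp)\le40b^*$, this respects the budget. It is unbiased, and by (6) its risk is at most
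$$\frac{24p}{\gamma N}\le\frac{960\,p}{N\min\{1,b/b^*\}}.$$
The smaller of the two risk bounds is at most $964p/(N\kappa)$.

### D.2 Part b

*The populations.* Let $g=\min\{K,\lfloor1/p\rfloor\}$ and $t=\lfloor K/g\rfloor$. Form $t$ disjoint groups of $g$ experiments. They contain $K'=tg\ge K/2$ experiments, and $t\le\max\{1,2Kp\}$.

For each unit and each group $a$, independently choose $J_a$. It equals each member of the group with probability $p$, and equals $\emptyset$ otherwise. Let $\epsilon_a$ be independent fair signs, put $\chi_\emptyset=1$, and set
$$f(x)=(\epsilon_a\chi_{J_a}(x))_{a\le t}.$$

Let $\theta\in[-\frac1{2t},\frac1{2t}]^{K'}$ and $\theta_\emptyset=0$. The response $y(o)$ is a random sign with mean $\sum_a\theta_{J_a}\epsilon_ao_a$. The grouped experiments then have $p_k=p$ and $\rho_k=2p\theta_k$. The others never trigger.

Given $z$ and $J=(J_a)$, the observed response has probability $\Lambda/2$, where
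$$\Lambda=1+Y\sum_a\theta_{J_a}\chi_{J_a}(z)\in[\tfrac12,\tfrac32].$$
The displayed output is independent of $(z,J,Y)$, and the answers to checks do not depend on the signs. We may thus count the displayed output as part of the method's randomness. We may also assume that no check is repeated.

*Fisher information.* Let $\mathcal C_i$ be the set of values of $J$ consistent with the answers on unit $i$. The likelihood of the whole transcript is proportional to
$$\prod_i\sum_{J\in\mathcal C_i}P(J)\Lambda_i(J).$$
In particular, the hidden vectors of different units are independent given the transcript.

The score for $\theta_k$ is $\sum_iU_{ik}$, where $U_{ik}$ is the conditional mean, given the transcript, of
$$1\{k\in J^{(i)}\}\,Y_i\chi_k(z_i)/\Lambda_i.$$
These last variables are independent with mean zero, and they are also conditionally independent. Hence $E[U_{ik}U_{i'k}]=0$ for $i\ne i'$.

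Let $q_{ik}=P(k\in J\mid J\in\mathcal C_i)$, computed from the law of $J$ alone. Differentiating the likelihood shows that $|U_{ik}|\le2q_{ik}$. So the information $I_k(\theta)$ for $\theta_k$ satisfies
$$\sum_kI_k(\theta)\le4\sum_iE\sum_kq_{ik}^2.\tag{9}$$

*One decision tree.* Consider a deterministic binary decision tree applied to $J$, with expected depth $d$. Let $q_k=P(k\in J\mid\text{leaf})$. We claim that
$$\sum_kE[q_k^2]\le Kp\,\big(p+\min\{1,3d/b^*\}\big).\tag{10}$$

If the tree is trivial, the left side equals $K'p^2$. Otherwise $d\ge1$, and the left side is at most $\sum_kE[q_k]\le Kp$. In both cases,
$$\sum_kE(q_k-p)^2\le Kp\min\{1,d\}.$$

For a second bound, let $\varphi(x)=x\ln x-x+1\ge0$. The ratio
$$\frac{\varphi(x)}{(x-1)^2}=\int_0^1\frac{1-v}{1+v(x-1)}\,dv$$
is decreasing in $x$. Also $\varphi(x)\ge\frac12(x-1)\ln x$ for $x\ge1$, because $\ln x\ge2(x-1)/(x+1)$. Comparing with $x=1/p$ gives
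$$p\,\varphi(q/p)\ge\tfrac12(q-p)^2\ln(1/p)\qquad(0\le q\le1).$$

The $J_a$ are independent, and the leaf has entropy at most $d\ln2$. Writing $\mathrm{MI}$ for mutual information, we obtain
$$d\ln2\ge\sum_a\mathrm{MI}(J_a;\text{leaf})\ge\sum_kE[p\,\varphi(q_k/p)].$$
Therefore $\sum_kE(q_k-p)^2\le2d/\log_2(1/p)$. Since $\min\{Kp,\,2/\log_2(1/p)\}\le3Kp/b^*$, the two bounds imply (10).

*Reduction to one tree.* Fix $i$, and let $b_i$ be the expected number of checks on that unit. Let $P'$ be the law in which $Y_i$ is replaced by an independent fair sign. The true joint law of the hidden vectors, assignments and observed responses has density $\Lambda_i\in[\frac12,\frac32]$ with respect to $P'$.

Under $P'$, condition on all assignments, all observed responses, the other hidden vectors and the method's randomness. Then $J^{(i)}$ keeps its original law, and the checks on unit $i$ form a deterministic binary tree with leaves $\mathcal C_i$. Averaged over this conditioning, its expected depth is at most $2b_i$. By (10) and concavity,
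$$E\sum_kq_{ik}^2\le\tfrac32Kp\,\big(p+\min\{1,6b_i/b^*\}\big).$$
Since $\sum_ib_i\le bN$, inequality (9) and concavity give $\sum_kI_k(\theta)\le36NKp\kappa$ for every $\theta$.

*Bayes risk.* We use the van Trees inequality [18] in the following form. Suppose that a parameter has prior density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$, and the likelihood is smooth and positive with information $I(\theta)$. Then every estimator has Bayes mean squared error at least $1/(E[I(\theta)]+\pi^2/h^2)$.

Our likelihood is a positive polynomial on the parameter cube. Give the $\theta_k$ independent priors of this form with $h=1/(2t)$. Apply the inequality to each $\theta_k$ conditionally on the others, and then use Jensen's inequality. With $\hat\theta_k=\hat\rho_k/(2p)$,
$$\frac1{K'}\sum_kE(\hat\theta_k-\theta_k)^2\ge\frac1{72Np\kappa+4\pi^2t^2}.$$

The assumption on $N$ gives $t\le2p(K+1/p)\le2p\sqrt N$, so $t^2\le4Np\kappa$. The denominator is thus at most $230Np\kappa$. Finally,
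$$\mathcal R(b)\ge\frac{K'}K\cdot\frac{4p^2}{230Np\kappa}\ge\frac p{115N\kappa}.\qquad∎$$
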